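\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{obs}[dfn]{Observation}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\bnn}{\mathit{BNN}}
\newcommand{\BNN}{\mathbf{BNN}}
\newcommand{\EB}[1]{\exists^{#1}\mathbf{BNN}}
\newcommand{\EBall}{\exists\mathbf{BNN}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\bullet$}
\newcommand{\np}{$\circ$}

\title{A Hierarchy of Auxiliary Variables\\ for the Boolean Nearest Neighbor Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean Nearest Neighbor (BNN) representation specifies a Boolean function by a list of labeled Boolean vectors, called prototypes, and gives each input the label of its nearest prototypes. We ask how many prototypes can be saved by each existentially quantified auxiliary variable. For all $n>k\ge1$ with $n-k$ even, we exhibit a function in $n$ variables for which four prototypes suffice with $k$ auxiliary variables, while at least $\exp((n-k)^2/(16n))$ are necessary with $k-1$. On the other hand, $O(n)$ auxiliary variables are as good as any number of them, up to squaring the number of prototypes. The case $k=1$ disproves the conjecture of \v{C}epek and Gli\v{s}i\'{c} that BNN supports singleton forgetting, and we prove their companion conjecture on singleton conditioning. We also settle all standard transformations and, assuming $\mathrm{P}\ne\mathrm{NP}$, all standard queries of the Knowledge Compilation Map for every fixed number of auxiliary variables and for an unbounded number.
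\end{abstract}

\section{Introduction}

A Boolean function is often much easier to describe when the description may mention variables other than its inputs. Instead of representing a function $g(x)$ directly, one represents a function $f(x,u)$ such that $g(x)=\exists u\,f(x,u)$. Such auxiliary variables are routine in CNF encodings. They also have a place in the Knowledge Compilation Map (KCM) of Darwiche and Marquis~\cite{KCM}, which compares representation languages by their succinctness and by the queries and transformations they support in polynomial time. There, adding auxiliary variables to a language produces its existential closure~\cite{FM}.

For many languages a few auxiliary variables make little difference. If a language supports singleton forgetting, as CNF, DNF and OBDD do, then any constant number of them can be eliminated at polynomial cost. In this paper we show that the following language of Hajnal, Liu and Tur\'an behaves in the opposite way. We write $\B=\{0,1\}$, and $d(x,A)$ denotes the Hamming distance from a vector $x$ to a set $A$, with $d(x,\emptyset)=\infty$.

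\begin{dfn}[\cite{HLT}]
A \textup{Boolean nearest neighbor (BNN) representation} of $f:\B^n\to\B$ consists of disjoint sets $P,N\subseteq\B^n$ of \textup{positive} and \textup{negative prototypes} such that
\begin{itemize}
\item $d(x,P)<d(x,N)$ whenever $f(x)=1$,
\item $d(x,N)<d(x,P)$ whenever $f(x)=0$.
\end{itemize}
The least possible value of $|P|+|N|$ is denoted by $\bnn(f)$.
\end{dfn}

\v{C}epek and Gli\v{s}i\'{c}~\cite{CG} placed this language in the KCM. They proved that forgetting a linear number of variables can increase the number of prototypes exponentially. Singleton forgetting was the only standard transformation they left open, and they conjectured that both forgetting and conditioning take polynomial time when only one variable is involved.

We ask the finer question of \emph{what the $k$-th auxiliary variable is worth}. The answer is that it can reduce the number of prototypes from $2^{\Omega(n)}$ to four, for every $k$ up to $(1-\varepsilon)n$ with $n-k$ even, where $\varepsilon>0$ is fixed (Theorem~\ref{thm:hierarchy}). This range is optimal up to a constant factor, because $11n+1$ auxiliary variables simulate any number of them with at most a quadratic increase in the number of prototypes (Theorem~\ref{thm:collapse}). Already the first step disproves the conjecture on singleton forgetting. The conjecture on singleton conditioning turns out to be true.

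Both ends of this hierarchy have simple descriptions. One auxiliary variable is exactly as powerful as allowing ties and resolving them in favor of positive prototypes. The resulting language is exponentially more succinct than BNN, yet it keeps every standard query and transformation that BNN supports. A second auxiliary variable makes the validity check co-NP complete. With an unbounded number of them we obtain disjunctions of unate systems of cardinality constraints, where each constraint asks for at most half of its literals, rounded up. Even this language does not support conditioning.

Several recent papers study nearest neighbor representations from other directions. DiCicco, Podolskii and Reichman~\cite{DPR} characterized their closure under identification of variables and substitution of constants. They also noted that allowing ties lowers the complexity of majority on an even number $n$ of variables from $n/2+2$ to $2$, which is the only earlier result on ties that we know of. Anthony~\cite{Ant} expressed the BNN complexity of symmetric threshold functions by covering numbers and analyzed random functions, and Redina~\cite{Red} studied changes of individual function values. Hierarchies in the amount of nondeterminism are known for other models, such as partitioned decision diagrams~\cite{BW}. To our knowledge, the question has not been considered for BNN.

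\section{Definitions and Recent Results}

We use the following notation and terminology:
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and $d(x,y)$ is the Hamming distance; vectors at distance one are \emph{adjacent};
\item a vector $z$ lies \emph{between} $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$;
\item $|x|$ is the number of ones in $x$, and $W_j=\{x\in\B^n : |x|=j\}$;
\item a \emph{model} of $f$ is a vector $x$ with $f(x)=1$, and it is \emph{isolated} if no other model is adjacent to it;
\item $TH_n^t$ is the function on $\B^n$ whose models are the vectors with $|x|\ge t$, and $MAJ_n=TH_n^{\lceil n/2\rceil}$.
\end{itemize}

\begin{dfn}
An \textup{encoding} of $g:\B^n\to\B$ with $k$ \textup{auxiliary variables} is a BNN representation of a function $f:\B^n\times\B^k\to\B$ such that $g(x)=\exists u\,f(x,u)$. The least number of prototypes in such an encoding is denoted by $\bnn_k(g)$, and $\bnn_\infty(g)=\min_k\bnn_k(g)$.
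\end{dfn}

The encodings with $k$ auxiliary variables form the language $\EB{k}$, so that $\EB{0}=\BNN$. The union of these languages is $\EBall$. The size of a sentence is its number of bits, $(n+k)(|P|+|N|)$. Appending a zero to every prototype translates $\EB{k}$ into $\EB{k+1}$, and hence $\bnn_{k+1}(g)\le\bnn_k(g)\le2^n$.

We rely on the following known results. The abbreviations for queries are explained in Section~\ref{sec:queries}.

\begin{thm}\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite{HLT,DPR}} $\bnn(MAJ_n)$ equals $2$ for odd $n$ and $n/2+2$ for even $n$.
\item[(b)] \textup{\cite{CG}} $\BNN$ supports negation and the queries CO, VA, CE, IM and ME. It supports none of EQ, SE and CT unless $\mathrm{P}=\mathrm{NP}$.
\item[(c)] \textup{\cite{Hoe}} If $X$ is a sum of $s$ independent $0/1$ random variables and $\lambda\ge0$, then $\Pr[X\le \mathbb{E}X-\lambda]\le\exp(-2\lambda^2/s)$.
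\end{enumerate}
\end{thm}

The next three lemmas adapt existing arguments to our setting. For $h(x)=0$, the first one is the argument used for parity in~\cite{HLT}; see also~\cite[Proposition~4.1]{Ant}.

\begin{lemma}\label{lem:level}
Let $(P,N)$ be a BNN representation of $f$ and let $h(x)=d(x,P\cup N)$. If $x$ and $y$ are adjacent and $f(x)\ne f(y)$, then $h(x)=h(y)$.
\end{lemma}
\begin{proof}
A prototype nearest to $y$ is within distance $h(y)+1$ of $x$ and has the wrong label for $x$. Hence $h(x)<h(y)+1$. By symmetry, $h(y)<h(x)+1$.
\end{proof}

We write the prototypes of an encoding as pairs in $\B^n\times\B^k$. The \emph{cell} of a positive prototype $(p,u)$ is the set
\[
\{x\in\B^n : d(x,p)<d(x,q)+d(u,v)\text{ for all }(q,v)\in N\},
\]
and $p$ is the \emph{center} of this cell. The second lemma uses the projection argument behind the implicant check in~\cite{CG}.

\begin{lemma}\label{lem:cells}
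For an encoding $(P,N)$ of $g$ and for $x\in\B^n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $g(x)=1$;
\item[(ii)] $x$ lies in some cell;
\item[(iii)] some $(p,u)\in P$ satisfies $d(x,p)\le d(x,q)+d(u,v)$ for all $(q,v)\in N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be the function represented by $(P,N)$. Suppose that $f(x,w)=1$, and let $(p,u)\in P$ be nearest to $(x,w)$. For every $(q,v)\in N$ we have
\[
d(x,p)+d(w,u)<d(x,q)+d(w,v)\le d(x,q)+d(w,u)+d(u,v).
\]
Thus (i) implies (ii), which clearly implies (iii). Under (iii), the vector $(x,u)$ is at least as close to $P$ as to $N$, so $f(x,u)=1$.
\end{proof}

Part (a) of the third lemma follows the shortest path argument of~\cite{DPR}.

\begin{lemma}\label{lem:shape}
Consider an encoding of $g$ with $k$ auxiliary variables and a cell $C$ with center $p$.
\begin{enumerate}
\item[(a)] $C$ contains $p$, and for each $x\in C$ it contains all vectors between $x$ and $p$. In particular, every isolated model of $g$ is the center of some cell.
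\item[(b)] Let $q$ be a non-model of $g$ adjacent to the center of any cell. Then $d(x,p)<d(x,q)+k$ for all $x\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $p\in C$ because $P$ and $N$ are disjoint. A step from $x$ towards $p$ decreases $d(x,p)$ by one and decreases any other distance by at most one, so it does not leave $C$. Together with Lemma~\ref{lem:cells} this gives (a).

For (b), let $(p',u')\in P$ with $d(p',q)=1$. The vector $(q,u')$ is a non-model of the represented function and is adjacent to a positive prototype. Hence $(q,u')\in N$ by Lemma~\ref{lem:level}. The claim now follows from the definition of $C$, since distances in $\B^k$ are at most $k$.
\end{proof}

\section{Succinctness}

In this section we compare the languages $\EB{k}$ with one another and describe the two ends of the resulting hierarchy.

\begin{dfn}[\cite{KCM}]
For languages $L_1$ and $L_2$ we write $L_1\le L_2$ if every sentence of $L_2$ has an equivalent sentence of $L_1$ whose size is bounded by a fixed polynomial in the size of the former. We write $L_1<L_2$ if in addition $L_2\not\le L_1$.
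\end{dfn}

Let $n>k\ge1$ with $n-k=2t$ even. For $a\in\B$ and $y\in\B^{n-1}$ define
\[
g_{n,k}(a,y)=1\iff\text{at least $t$ coordinates of $y$ are equal to $a$.}
\]

\begin{thm}\label{thm:hierarchy}
For all $n>k\ge1$ with $n-k$ even,
\[
\bnn_k(g_{n,k})\le4\qquad\text{and}\qquad\bnn_{k-1}(g_{n,k})\ge\exp\Bigl(\frac{(n-k)^2}{16n}\Bigr).
\]
\end{thm}
\begin{proof}
Put $\ell=n-1=2t+k-1$. For the upper bound take the four vectors $(a,b,b,\dots,b)\in\B^{n+k}$ with $a,b\in\B$, and let those with $a=b$ be positive. In an input $(a,y,u)$, the part $(y,u)$ has odd length $2(t+k)-1$. The nearest prototype is therefore unique: it starts with $a$ and continues with the majority value of $(y,u)$. So the input is positive if and only if at least $t+k$ coordinates of $(y,u)$ equal $a$. Some $u\in\B^k$ achieves this exactly when $g_{n,k}(a,y)=1$.

For the lower bound, suppose that an encoding with $k-1$ auxiliary variables has fewer than $\exp(t^2/(4n))$ prototypes. For a center $p=(b,z)$ and for $a\in\B$ let
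\[
D_a(p)=\{i\in[\ell] : z_i\ne a\}.
\]
We call $c(p)=|D_b(p)|$ the \emph{defect} of $p$, and we call $p$ \emph{good} if $c(p)<t/2$. The proof has two steps. We first show that good centers must be used, and then that every good center forces another one with a larger defect.

\medskip\noindent\emph{Step 1. Let $a\in\B$ and $R\subseteq[\ell]$ with $|R|<t/2$. There is a set $I$ of size $t$ with $R\subseteq I\subseteq[\ell]$ such that the vector $x=(a,y)$, where $y_i=a$ exactly for $i\in I$, lies in a cell whose center $p$ is good and satisfies $d(x,p)=\ell-t-c(p)$.}

\smallskip
Add to $R$ a sequence of $t-|R|>t/2$ indices drawn independently and uniformly from $[\ell]$. A fixed set of size at least $t/2$ is missed with probability at most
\[
\Bigl(1-\frac{t}{2\ell}\Bigr)^{t/2}\le\exp\Bigl(-\frac{t^2}{4n}\Bigr).
\]
By the union bound, some outcome meets $D_a(p)$ for every center $p$ with $|D_a(p)|\ge t/2$. Enlarge this outcome, if necessary, to a set $I$ of size $t$.

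The corresponding vector $x$ is a model, so it lies in a cell with some center $p=(b,z)$. Flipping $y_i$ for any $i\in I$ produces a non-model, which by Lemma~\ref{lem:shape}(a) cannot lie between $x$ and $p$. Thus $z_i=a$ for all $i\in I$. In other words, $I$ misses $D_a(p)$, and so $|D_a(p)|<t/2$. Since $p$ is a model, at least $t$ coordinates of $z$ equal $b$, which forces $b=a$. Hence $p$ is good. Finally, $y$ and $z$ differ exactly outside the disjoint sets $I$ and $D_a(p)$, which gives $d(x,p)=\ell-t-c(p)$.

\medskip\noindent\emph{Step 2.} Step~1 with $R=\emptyset$ shows that a good center exists. Let $p^*=(b,z^*)$ be a good center with the largest defect $c^*$. Put $a=1-b$, $R=D_b(p^*)$ and $q=(a,z^*)$. The coordinates of $z^*$ equal to $a$ are exactly those in $R$, and $|R|=c^*<t/2$. So $q$ is a non-model adjacent to $p^*$.

Apply Step~1 to $a$ and $R$ to obtain $I$, $x$ and $p$. Then $d(x,q)=|I\setminus R|=t-c^*$, and by the choice of $p^*$,
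\[
d(x,p)=\ell-t-c(p)\ge t+k-1-c^*=d(x,q)+k-1.
\]
This contradicts Lemma~\ref{lem:shape}(b), because the encoding has only $k-1$ auxiliary variables.
\end{proof}

\begin{cor}
$\EBall<\EB{k}<\EB{k-1}$ for every $k\ge1$.
\end{cor}
\begin{proof}
The non-strict relations follow by inclusion and by appending a zero. For strictness, fix $k$ and apply Theorem~\ref{thm:hierarchy} to $g_{n,k+1}$ and to $g_{n,k}$ as $n$ grows.
\end{proof}

At the first step of the hierarchy, the lower bound can be raised to within a factor $O(\sqrt n)$ of the whole truth table.

\begin{prop}\label{prop:first}
For odd $n\ge3$ we have $\bnn(g_{n,1})\ge\binom{n}{\lfloor n/2\rfloor}$.
\end{prop}
\begin{proof}
Here $n=2t+1$ and $y$ has $2t$ coordinates. Fix a BNN representation and let $h$ be as in Lemma~\ref{lem:level}. All vectors $(a,y)$ with $|y|=t$ are models. Let $x=(a,y)$ minimize $h$ among them.

Suppose that $h(x)>0$, and let $x'$ be an adjacent vector with $h(x')=h(x)-1$. It is a model by Lemma~\ref{lem:level}, and it differs from $(1-a,y)$ by the choice of $x$. Hence $x'=(a,y')$, where $t+1$ coordinates of $y'$ equal $a$. Along the path $(a,y')$, $(1-a,y')$, $(1-a,y)$ the function takes the values $1,0,1$. Lemma~\ref{lem:level} gives $h(1-a,y)=h(x)-1$, a contradiction.

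Thus $h(x)=0$. The vectors $(a,z)$ in which $t$ or $t-1$ coordinates of $z$ equal $a$ induce a connected subgraph of the hypercube, and the function changes along each of its edges. By Lemma~\ref{lem:level}, all $\binom{2t}{t}+\binom{2t}{t-1}=\binom{n}{t}$ of them are prototypes.
\end{proof}

We now turn to constructions. The following lemma shows that one auxiliary variable removes the need to avoid ties.

\begin{lemma}\label{lem:parity}
Let $P,N\subseteq\B^n\times\B^k$ be arbitrary sets, possibly intersecting but not both empty. Define $g$ by condition (iii) of Lemma~\ref{lem:cells}. Append one bit to every vector so that those from $P$ get even weight and those from $N$ get odd weight. The result is an encoding of $g$ with $k+1$ auxiliary variables.
\end{lemma}
\begin{proof}
The distances from any vector to a positive and to a negative prototype have different parities, so the new pair represents some function. Let $(p,u')$ and $(q,v')$ be the extensions of $(p,u)\in P$ and $(q,v)\in N$. The integer $d(x,p)-d(x,q)$ has the parity of $d(p,q)$, and $d(p,q)+d(u',v')$ is odd. Hence this integer is never equal to $d(u',v')$. Since $d(u,v)\le d(u',v')\le d(u,v)+1$, we get
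\[
d(x,p)-d(x,q)<d(u',v')\iff d(x,p)-d(x,q)\le d(u,v).
\]
So the union of the new cells is the set of models of $g$, and Lemma~\ref{lem:cells} applies.
\end{proof}

\begin{cor}\label{cor:ties}
$\bnn_1(g)$ is the least value of $|P|+|N|$ over all $P,N\subseteq\B^n$, not both empty, such that
\begin{equation}\label{eq:ties}
g(x)=1\iff d(x,P)\le d(x,N).
\end{equation}
The two kinds of description can be converted into each other in polynomial time.
\end{cor}
\begin{proof}
One direction is Lemma~\ref{lem:parity} with $k=0$. Conversely, delete the auxiliary coordinate from all prototypes of an encoding with one auxiliary variable, and call the resulting sets $P$ and $N$. As $d(u,v)\le1$, condition (ii) of Lemma~\ref{lem:cells} implies $d(x,P)\le d(x,N)$, which in turn implies condition (iii).
\end{proof}

Thus forbidding ties can raise the number of prototypes from four to $\binom{n}{\lfloor n/2\rfloor}$. Next we describe the other end of the hierarchy.

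\begin{dfn}
A \textup{weak constraint} requires that at least $r$ out of $s$ given literals on distinct variables are true, where $1\le r\le\lceil s/2\rceil$. A \textup{weak system} is a possibly empty conjunction of weak constraints in which no variable occurs both positively and negatively.
\end{dfn}

Consistent terms and monotone CNFs are examples of weak systems. The link to distances is the following identity. If $p$ and $q$ differ in $s$ coordinates and $x$ agrees with $p$ in $j$ of these, then
\begin{equation}\label{eq:diff}
d(x,p)-d(x,q)=s-2j.
\end{equation}

\begin{lemma}\label{lem:tosystems}
An encoding $(P,N)$ can be converted in polynomial time into an equivalent disjunction of $|P|$ weak systems with at most $|N|$ constraints each.
\end{lemma}
\begin{proof}
Use condition (iii) of Lemma~\ref{lem:cells} and fix $(p,u)\in P$. By~\eqref{eq:diff}, the inequality for $(q,v)\in N$ says that $j\ge r$, where $r=\lceil(s-d(u,v))/2\rceil\le\lceil s/2\rceil$. It can be dropped if $r\le0$, and otherwise it is a weak constraint. All literals in these constraints are satisfied by $p$, so no variable occurs with both signs.
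\end{proof}

\begin{lemma}\label{lem:fromsystems}
Let $g$ be a disjunction of weak systems in $n$ variables, and let $M\ge1$ bound the number of systems plus the total number of their constraints.
\begin{enumerate}
\item[(a)] An encoding of $g$ with at most $M$ prototypes can be constructed in time polynomial in $n$ and $M$.
\item[(b)] $\bnn_k(g)\le M$ for every $k\ge2n+\sqrt{8n\ln M}+4\ln M+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The empty disjunction needs just one negative prototype, so assume that there is at least one system. For the $i$-th system choose $p_i\in\B^n$ satisfying all its literals, and a vector $u_i\in\B^K$ to be specified later, where $K\ge n$. Put $(p_i,u_i)$ into $P$.

For each constraint of this system, with parameters $r$ and $s$, put one vector $(q,v)$ into $N$. Here $q$ is $p_i$ with the $s$ variables of the constraint flipped, and $v$ is $u_i$ with its first $\max\{0,s-2r\}$ coordinates flipped. By~\eqref{eq:diff}, the inequality $d(x,p_i)\le d(x,q)+d(u_i,v)$ reads $s-2j\le\max\{0,s-2r\}$. This is equivalent to $j\ge r$, both when $s\ge2r$ and in the only other case $s=2r-1$. So the inequality expresses the constraint.

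Suppose that
\begin{equation}\label{eq:far}
d(u_i,v)\ge n\quad\text{whenever $(q,v)$ comes from a system other than the $i$-th.}
\end{equation}
Then the inequalities between different systems hold for every $x$, and condition (iii) defines $g$. Lemma~\ref{lem:parity} yields an encoding with at most $M$ prototypes and $K+1$ auxiliary variables.

For (a), let $K=n(M+1)$ and split the coordinates into blocks of length $n$, numbered $0,\dots,M$. Let $u_i$ be one on block $i$ and zero elsewhere. Only block $0$ is ever flipped, so~\eqref{eq:far} holds.

For (b), let $K=k-1=2n+\lambda$ and choose the vectors $u_i$ independently and uniformly. The assumption on $k$ gives $\lambda(\lambda-4\ln M)\ge8n\ln M$, that is, $\lambda^2\ge4K\ln M$. In each of the at most $M^2/4$ pairs in~\eqref{eq:far}, the two vectors are independent and uniform. By Theorem~\ref{thm:known}(c), the pair fails with probability at most $\exp(-\lambda^2/(2K))\le M^{-2}$. Hence some choice satisfies~\eqref{eq:far}.
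\end{proof}

By these two lemmas, $\EBall$ is polynomially equivalent to the language of disjunctions of weak systems. Translating in both directions bounds the height of the hierarchy.

\begin{thm}\label{thm:collapse}
Let $g$ be a function in $n$ variables and let $m=\bnn_\infty(g)$. Then $\bnn_k(g)\le m^2$ for every
\[
k\ge2n+4\sqrt{n\ln m}+8\ln m+1,
\]
and in particular for every $k\ge11n+1$.
\end{thm}
\begin{proof}
The constant zero function is trivial. Otherwise an optimal encoding has $P\ne\emptyset$, and so $|P|(|N|+1)\le m^2$. Apply Lemma~\ref{lem:tosystems} and then Lemma~\ref{lem:fromsystems}(b) with $M=m^2$. The last claim follows from $m\le2^n$ and $2+4\sqrt{\ln2}+8\ln2<11$.
\end{proof}

For functions with encodings of polynomial size, $(2+o(1))n$ auxiliary variables are therefore always enough to keep the size polynomial. Theorem~\ref{thm:hierarchy} with $n-k$ close to $n^{2/3}$ shows that $(1-o(1))n$ of them can be necessary.

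\begin{cor}
$\EBall<\mathbf{DNF}$, and $\EBall$ is incomparable with $\mathbf{CNF}$.
\end{cor}
\begin{proof}
Lemma~\ref{lem:fromsystems}(a) gives $\EBall\le\mathbf{DNF}$. The separations use the examples of~\cite{CG}. Majority has small BNN representations but only exponential DNFs and CNFs. The function $\bigwedge_{i=1}^n(x_i\oplus y_i)$ has a linear CNF and $2^n$ isolated models, each of which must be a center by Lemma~\ref{lem:shape}(a).
\end{proof}

\section{Transformations}

A language \emph{supports} a transformation if its result can be computed in polynomial time as a sentence of the same language. The standard transformations of~\cite{KCM} are conditioning on a consistent term (CD), forgetting a set of variables or a single variable by existential quantification (FO, SFO), conjunction and disjunction of any number of sentences ($\wedge$C, $\vee$C) or of two ($\wedge$BC, $\vee$BC), and negation ($\neg$C). All negative results in this section are lower bounds on the size of the output, so they need no complexity assumption.

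We start with the two conjectures of~\cite{CG}.

\begin{thm}\label{thm:sfo}
For every fixed $k\ge0$, the language $\EB{k}$ does not support SFO. In particular, $\BNN$ does not support SFO.
\end{thm}
\begin{proof}
Take the encoding of $g_{n,k+1}$ with four prototypes and regard one of its auxiliary variables as an ordinary variable. This is a sentence of $\EB{k}$ of size $O(n)$. Forgetting that variable gives $g_{n,k+1}$, which needs $2^{\Omega(n)}$ prototypes in $\EB{k}$ by Theorem~\ref{thm:hierarchy}.
\end{proof}

\begin{thm}\label{thm:scd}
Let $(P,N)$ be a BNN representation of $f:\B^n\to\B$ with $m$ prototypes, and let $T$ be a consistent term on $c$ variables. Then $f|T$ has a BNN representation with at most $m\sum_{j=0}^c\binom{n-c}{j}$ prototypes. For fixed $c$ it can be computed in polynomial time.
\end{thm}
\begin{proof}
Let $S$ be the subcube defined by $T$, and let $h(x)=d(x,P\cup N)$. The new prototypes are the vectors of
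\[
R=\{z\in S : h(z)\le c\},
\]
labeled by $f$ and with the fixed coordinates deleted. Each of them differs from some old prototype in at most $c$ free coordinates. This gives the bounds on size and time.

The vectors of $R$ are classified correctly, so let $x\in S\setminus R$. Every $z\in R$ satisfies $d(x,z)\ge h(x)-c$ by the triangle inequality. To see that equality is attained, walk from $x$ to a nearest old prototype, changing the free coordinates first. At most $c$ of the $h(x)$ steps change fixed coordinates, so after $h(x)-c$ steps we are at a vector of $R$.

Now let $z\in R$ be any vector with $d(x,z)=h(x)-c$, and let $p$ be an old prototype nearest to $z$. Then $d(x,p)\le h(x)$, so $p$ is nearest to $x$ as well. Hence $f(z)=f(p)=f(x)$. Thus all new prototypes nearest to $x$ have the correct label.
\end{proof}

Conditioning on one variable therefore multiplies the number of prototypes by at most $n$. By Theorem~\ref{thm:known}(a), a linear factor can be necessary. Applying Theorem~\ref{thm:scd} to the function represented by an encoding shows that all our languages support singleton conditioning.

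General conditioning is different. The counterexample in~\cite{CG} is $TH_{3t}^t$, which is a single weak constraint and so has an encoding with two prototypes. We show that the threshold $2t$ remains hard with any number of auxiliary variables. The proof uses a biased form of the random order argument of Paturi, Pudl\'ak and Zane~\cite{PPZ}.

\begin{thm}\label{thm:cd}
$\bnn_\infty(TH_{3t}^{2t})\ge2^{\Omega(\sqrt t)}$. Consequently, neither $\EBall$ nor any $\EB{k}$ supports CD.
\end{thm}
\begin{proof}
Let $n=3t\ge36$, $g=TH_{3t}^{2t}$ and $m=\bnn_\infty(g)$. By Lemma~\ref{lem:tosystems}, $g$ is a disjunction of at most $m$ weak systems with at most $m$ constraints each.

We may assume that all literals are positive. Indeed, replace every negative literal by the constant true. This lowers $r$ and $s$ by the same amount, so each constraint stays weak or becomes trivial and is dropped. No model is lost. If $x$ satisfies a modified system, then setting the formerly negated variables to zero gives a model of the original system, and $g(x)=1$ by monotonicity. So the disjunction still defines $g$.

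Let $\mu$ be the distribution on $\B^n$ in which the coordinates equal one independently with probability $2/3$. The most likely weight is $2t$, and hence $\mu(W_{2t})\ge1/(n+1)$. Call a constraint \emph{wide} if $s>\sqrt n$, and \emph{tight} at $x$ if exactly $r$ of its variables equal one in $x$. A wide constraint has $s\ge6$, so $r\le(s+1)/2\le2s/3-s/12$. By Theorem~\ref{thm:known}(c), it is tight with probability at most $\exp(-s/72)\le\exp(-\sqrt n/72)$.

Fix a system $F$. Let $A$ be the set of models of $F$ in $W_{2t}$ at which no wide constraint of $F$ is tight. We claim that
\begin{equation}\label{eq:ppz}
\mu(A)\le(2/3)^{2t/\sqrt n}\le\exp(-\sqrt n/72).
\end{equation}
To prove it, generate a vector by assigning the variables in a uniformly random order. A variable is \emph{forced} if some constraint of $F$ containing it has already received $s-r$ zeros. A forced variable is set to one, and any other variable is set to one with probability $2/3$.

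Let $x\in A$. For a given order, let $\varphi$ be the number of variables that are forced when the assignment follows $x$. All of them equal one in $x$, since $x$ satisfies $F$. Under this order, $x$ is therefore generated with probability $\mu(x)(3/2)^{\varphi}$.

If $x_i=1$, then flipping $x_i$ falsifies $g$ and hence $F$. So $x_i$ occurs in a constraint that is tight at $x$, and this constraint has at most $\sqrt n$ variables. With probability at least $1/\sqrt n$ the variable $x_i$ comes last among them, and then it is forced. Thus $\mathbb{E}\varphi\ge2t/\sqrt n$. By Jensen's inequality, $x$ is generated with probability at least $\mu(x)(3/2)^{2t/\sqrt n}$. These probabilities sum to at most one, which proves~\eqref{eq:ppz}.

Every vector of $W_{2t}$ makes some wide constraint tight or lies in the set $A$ of some system. Therefore
\[
\frac1{n+1}\le(m^2+m)\exp(-\sqrt n/72),
\]
and the lower bound follows. Finally, $g$ arises by setting $t-1$ variables to zero in $MAJ_{4t-1}$, which has two prototypes.
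\end{proof}

The exponent is optimal up to a factor $O(\sqrt{\log t})$, by the standard depth three formula for threshold functions (see~\cite{KPPY}). Split the variables into blocks of size about $\sqrt{t\log t}$, take the disjunction over all ways of distributing the threshold among the blocks, and express the block thresholds by a monotone CNF. Lemma~\ref{lem:fromsystems} then gives $\bnn_\infty(TH_{3t}^{2t})\le2^{O(\sqrt{t\log t})}$.

\begin{prop}\leavevmode
\begin{enumerate}
\item[(a)] Neither $\EBall$ nor any $\EB{k}$ supports $\wedge$BC.
\item[(b)] For every fixed $k\ge0$, the language $\EB{k}$ does not support $\vee$BC.
\item[(c)] $\EBall$ supports FO and $\vee$C.
\end{enumerate}
\end{prop}
\begin{proof}
For (a), the example of~\cite{CG} still works. The conditions $|x|\ge t$ and $|x|\le t$ on $\B^{2t}$ each have a representation with $t+2$ prototypes. Their conjunction has $\binom{2t}{t}$ isolated models, and Lemma~\ref{lem:shape}(a) applies.

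For (b), write $g_{n,k+1}=f_0\vee f_1$, where $f_b$ keeps the models whose first coordinate is $b$. Take the four prototypes encoding $g_{n,k+1}$, but let only $(b,\dots,b)$ be positive. Setting the $k+1$ auxiliary variables to $b$ gives $f_b$, so $\bnn(f_b)=O(n^{k+1})$ by Theorem~\ref{thm:scd}. However, $\bnn_k(f_0\vee f_1)\ge2^{\Omega(n)}$ by Theorem~\ref{thm:hierarchy}.

For (c), forgetting only declares some variables to be auxiliary. A disjunction is computed by Lemma~\ref{lem:tosystems} followed by Lemma~\ref{lem:fromsystems}(a).
\end{proof}

It remains to consider negation, which separates the first auxiliary variable from all later ones.

\begin{thm}\label{thm:neg}
$\EB{1}$ supports $\neg$C.
\end{thm}
\begin{proof}
By Corollary~\ref{cor:ties}, we may work with sets $P,N\subseteq\B^n$ satisfying~\eqref{eq:ties}. Deleting $P\cap N$ from $N$ does not change $g$, so assume that they are disjoint. If one of them is empty, it suffices to swap them. Otherwise let $P'$ consist of all vectors within distance one of $P$. Then $d(x,P')=\max\{0,d(x,P)-1\}$, and by disjointness
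\[
d(x,N)\le d(x,P')\iff d(x,N)<d(x,P)\iff g(x)=0.
\]
So the pair $(N,P')$ describes $\neg g$ in the sense of~\eqref{eq:ties}, and $|P'|\le(n+1)|P|$.
\end{proof}

The next construction modifies the one used in~\cite{CG} for the equivalence query. We shall need it again in the following section.

\begin{lemma}\label{lem:graph}
Given a graph on $n=2t\ge4$ vertices, one can construct in polynomial time a sentence of $\EB{2}$ whose non-models are exactly the incidence vectors of the independent sets of size $t$.
\end{lemma}
\begin{proof}
Let $E\subseteq W_2$ be the set of incidence vectors of the edges. Put $A_0=W_0\cup W_1\cup E$ and $A_1=W_{n-1}\cup W_n$, and apply Lemma~\ref{lem:parity} to
\[
P=(A_0\times\{0\})\cup(A_1\times\{1\}),\qquad N=(W_{n-2}\times\{0\})\cup(W_2\times\{1\}).
\]
A vector $x$ of weight $w$ is a model if and only if at least one of the following inequalities holds:
\begin{align*}
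d(x,A_0)&\le\min\{|n-2-w|,\ |w-2|+1\},\\
d(x,A_1)&\le\min\{|w-2|,\ |n-2-w|+1\}.
\end{align*}
If $w<t$, the first one holds, because $d(x,A_0)\le\max\{0,w-1\}\le t-2$ and $n-2-w\ge t-1$. If $w>t$, the second one holds by symmetry.

If $w=t$, both right-hand sides equal $t-2$, while $d(x,A_1)=t-1$. Moreover, $d(x,A_0)$ equals $t-2$ when the vertex set given by $x$ contains an edge, and $t-1$ otherwise. Hence $x$ is a non-model exactly when this set is independent.
\end{proof}

\begin{cor}
Neither $\EBall$ nor any $\EB{k}$ with $k\ge2$ supports $\neg$C.
\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:graph} to the graph with no edges. The negation of the resulting function has $\binom{2t}{t}$ isolated models, so by Lemma~\ref{lem:shape}(a) each of its encodings has at least that many prototypes.
\end{proof}

Table~\ref{tab:trans} collects the results of this section.

\begin{table}[htb]
\centering
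\begin{tabular}{l|c|c|c|c|c|c|c|c}
 & CD & FO & SFO & $\wedge$C & $\wedge$BC & $\vee$C & $\vee$BC & $\neg$C\\\hline\hline
$\BNN$ & \no & \no & \no & \no & \no & \no & \no & \yes\\
$\EB{1}$ & \no & \no & \no & \no & \no & \no & \no & \yes\\
$\EB{k}$, $k\ge2$ & \no & \no & \no & \no & \no & \no & \no & \no\\
$\EBall$ & \no & \yes & \yes & \no & \no & \yes & \yes & \no
\end{tabular}
\caption{Transformations, with $k$ fixed. A check mark means supported and a filled circle means not supported. Apart from SFO, the first row is due to~\cite{CG}.}
\label{tab:trans}
\end{table}

\section{Queries}\label{sec:queries}

The standard queries of~\cite{KCM} are consistency (CO), validity (VA), clausal entailment (CE), implicant check (IM), equivalence (EQ), sentential entailment (SE), model counting (CT) and model enumeration (ME). For ME, the running time may also be polynomial in the number of models. Six of the eight queries inherit their status from $\BNN$.

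\begin{obs}\label{obs:queries}
$\EBall$ and every $\EB{k}$ support CO, CE and ME. They support none of EQ, SE and CT unless $\mathrm{P}=\mathrm{NP}$.
\end{obs}
\begin{proof}
The function $\exists u\,f(x,u)$ is consistent, or entails a clause in the variables $x$, if and only if the same holds for $f$. So CO and CE follow from Theorem~\ref{thm:known}(b). As in~\cite{CG}, models are enumerated by assigning the variables $x$ one at a time and using CE to discard partial assignments that have no satisfying extension. The hardness results carry over because $\BNN$ translates into each of these languages in polynomial time.
\end{proof}

The other two queries remain tractable with one auxiliary variable and become hard with two.

\begin{cor}
$\EB{1}$ supports VA and IM.
\end{cor}
\begin{proof}
Compute $\neg g$ by Theorem~\ref{thm:neg}. The function $g$ is valid exactly when $\neg g$ is inconsistent, and a term $T$ implies $g$ exactly when $\neg g$ entails the clause $\neg T$. Both tests are available by Observation~\ref{obs:queries}.
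\end{proof}

\begin{thm}
VA and IM are co-NP complete for $\EBall$ and for every $\EB{k}$ with $k\ge2$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cells}, an encoded function can be evaluated in polynomial time, so both problems belong to co-NP. Deciding whether a graph on $2t$ vertices has an independent set of size $t$ is NP-complete (see~\cite{CG}). The sentence of Lemma~\ref{lem:graph} is valid if and only if no such set exists. This proves the hardness of VA, which is the special case of IM with the empty term.
\end{proof}

Table~\ref{tab:queries} gives the resulting picture.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c|c|c|c|c}
 & CO & VA & CE & IM & EQ & SE & CT & ME\\\hline\hline
$\BNN$ & \yes & \yes & \yes & \yes & \np & \np & \np & \yes\\
$\EB{1}$ & \yes & \yes & \yes & \yes & \np & \np & \np & \yes\\
$\EB{k}$, $k\ge2$ & \yes & \np & \yes & \np & \np & \np & \np & \yes\\
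$\EBall$ & \yes & \np & \yes & \np & \np & \np & \np & \yes
\end{tabular}
\caption{Queries. A check mark means supported and an open circle means not supported unless $\mathrm{P}=\mathrm{NP}$. The first row is due to~\cite{CG}.}
\label{tab:queries}
\end{table}

\section{Conclusions}

Auxiliary variables give the BNN language a strict hierarchy, with an exponential gap between any two fixed levels. The first level is the most attractive one for knowledge compilation. It amounts to a rule for breaking ties, and it is exponentially more succinct than $\BNN$ while having the same rows in both tables. The full closure $\EBall$ is strictly more succinct than $\mathbf{DNF}$ and supports forgetting and disjunction, but it loses negation and, unless $\mathrm{P}=\mathrm{NP}$, the validity and implicant checks. No number of auxiliary variables restores conditioning.

Three questions remain open. First, the worst-case number of auxiliary variables needed to keep a polynomial encoding polynomial lies between $(1-o(1))n$ and $(2+o(1))n$, and we do not know the right constant. Second, we do not know whether a fixed number of auxiliary variables suffices to simulate $\mathbf{DNF}$ in polynomial size. Third, a factor of order $\sqrt{\log t}$ separates the exponents in our bounds on $\bnn_\infty(TH_{3t}^{2t})$.

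\end{document}
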